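# How many regression errors with finite support can be simulated from the data?

Claude

*Autonomous unpublished manuscript*

**Abstract** Efromovich (2007) proved that residuals are as good as the true regression errors for estimating the error density under integrated squared loss. We ask how many true errors the data can replace for all bounded losses at once. The answer is the largest $N$ such that $n$ observations can be turned into a sample within total variation $1/4$ of $N$ independent errors. Under a uniform version of Efromovich's assumptions, this number is only $n^{2/3}$, up to logarithms. For homoscedastic regression with uniform design, a compactly supported error density of Hölder order $\alpha\ge2$, and a regression function of Hölder order $\beta>0$, we find its exponent for every $(\alpha,\beta)$. There are five regimes. The exponent equals one exactly when $\beta\ge1$ and $\alpha\ge2+1/\beta$, and derivatives of the error density beyond the sixth never increase it.

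**Keywords and phrases** Le Cam deficiency · Lower bound · Oracle · Rejection sampling · Residuals

## 1 Introduction

Suppose that the statistician observes $n$ independent and identically distributed (iid) pairs $(X_i,Y_i)$ from the model

$$Y=m(X)+\xi, \tag{1}$$

where $X$ is uniform on $[0,1]$ and the zero-mean error $\xi$ is independent of $X$. The errors are hidden, and it is customary to treat residuals as if they were a sample from the error density $f$.

Efromovich (2005, 2007) justified this custom for density estimation. The later article considers the heteroscedastic model

$$Y=m(X)+\sigma(X)\xi, \tag{2}$$

with an unknown design density and a bounded error that may depend on $X$. It assumes one derivative of the nuisance functions and two of the error density. An estimator based on residuals then matches the mean integrated squared error (MISE) of the Pinsker oracle, which sees all $n$ errors, up to a factor $1+o(1)$ and a remainder of order $(\log\log n)^3/n$.

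The strongest improvement of this result would be a set of proxies that serves every oracle. We show that the data contain polynomially fewer than $n$ such proxies, and we determine how their number depends on smoothness.

Related work on regression errors treats one target at a time. Plancade (2009) and Samb (2011) give upper bounds for estimating the density. Shen et al. (2020) and Aronow and Lopatto (2026) study how a rough regression function limits estimation of the variance. Our criterion is the deficiency of Le Cam (1964). For direct observations, Axelrod et al. (2022) use it to count how many additional observations can be manufactured, and Ray and Schmidt-Hieber (2016) show that it is sensitive to small values of a density. We know of no earlier determination of the exponent studied here.

Section 2 presents the problem, the procedure, the results and the least favorable examples. Section 3 states four lemmas, and Sects. 4 and 5 contain the proofs.

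## 2 Simulation of regression errors

We first define the benchmark and the assumptions, and then turn to the residuals, the assertions and the examples.

### 2.1 Oracle

Let $f$ be the marginal density of $\xi$. For a class of regression models, put

$$D_n(N)=\inf\ \sup\ \mathrm{TV}\big(\text{law of the output},\,f^{\otimes N}\big),\qquad N_n=\max\{N:D_n(N)\le1/4\}.$$

The infimum is over randomized maps from the $n$ observed pairs to $\mathbb R^N$, and the supremum is over the class. Feeding the output to any oracle that uses $N$ true errors reproduces its risk to within the total variation error, for every loss with values in $[0,1]$.

### 2.2 Assumptions

Let $\mathcal H(\gamma,Q)$ be the usual Hölder ball. Derivatives of all orders $0\le j<\gamma$ are bounded by $Q$, and the highest of them, of order $j$, is $(\gamma-j)$-Hölder with constant $Q$. Throughout, $Q$ is a fixed and sufficiently large constant.

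**Assumption A** Model (2) holds. The functions $m$, $\sigma$, the design density $p$ on $[0,1]$, and their first derivatives are bounded by $Q$, and $\min(\sigma,p)\ge1/Q$. The conditional error density $\psi(u|x)$ has mean zero and variance one. It vanishes outside a known interval $(a_1,a_2)\supset[-1,1]$. The derivatives $\partial_u^2\psi$ and $\partial_x\partial_u^2\psi$ exist and are bounded by $Q$ on $[a_1,a_2]\times[0,1]$.

This is the setting of Efromovich (2007), with uniform bounds.

**Assumption B** Model (1) holds with $m\in\mathcal H(\beta,Q)$, $\beta>0$. The error density is supported in $[-A,A]$, $A>1$, and belongs to $\mathcal H(\alpha,Q)$ on the real line, $\alpha\ge2$.

We use the notation

$$s=\frac{\beta}{2\beta+1},\qquad \delta=n^{-s},\qquad h=1/\lceil n^{1/(2\beta+1)}\rceil .$$

Thus $h^\beta\asymp\delta$ and $nh\asymp\delta^{-2}$. Let $k$ be the largest integer below $\alpha$, and for $\alpha>3$ let

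$$w=(n\delta^3)^{-1/(\alpha-2)}.$$

The sign $\lesssim$ hides a constant, and $\preceq$ hides a constant times a power of $\log n$. Both are uniform over the class. A quantity is *negligible* if it is smaller than every power of $1/n$.

### 2.3 Residuals

Under Assumption B, split the data into nine blocks of size $\lfloor n/9\rfloor$. The first block gives an estimator with $\|\hat m-m\|_\infty\preceq\delta$, with probability tending to one. For $\beta<1$ we use the regressogram on dyadic bins of length $2^{-l_0}\asymp h$. Otherwise we use a local polynomial estimator (Stone, 1982). The bound is uniform in $f$ by Hoeffding's inequality.

Add to $\hat m$ the average residual in the second block. Then $\Delta=m-\hat m$ and $\mu_j=\int_0^1\Delta^j$ satisfy

$$\|\Delta\|_\infty\preceq\delta,\qquad |\mu_1|\preceq n^{-1/2} \tag{3}$$

with probability tending to one. Given these two blocks, the remaining residuals are iid with density

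$$g(u)=\int_0^1f(u-\Delta(x))\,dx .$$

If $\alpha\le3$ or $\beta\ge1$, these residuals are the output. Otherwise they are corrected, because blurring by $\Delta$ fills in the valleys of $f$. Five blocks estimate the moments $\mu_j$, one block estimates $f-g$, and the last block is used for rejection sampling. Section 4 gives the formulas.

### 2.4 Assertion

**Theorem 1** *Under Assumption A, for all large $n$,*

$$n^{2/3}/\log n\ \lesssim\ N_n\ \lesssim\ n^{2/3}\log^6n .$$

**Theorem 2** *Under Assumption B, define*

$$\kappa=\begin{cases}\min\{1,\ \alpha s\},&2\le\alpha\le3,\\[4pt] \min\Big\{1,\ \alpha s,\ \dfrac{6s}{1+2s},\ 1-\dfrac{1-3s}{\min(\alpha,6)-2}\Big\},&\alpha>3.\end{cases} \tag{4}$$

*There is a constant $C$ such that, for every $\varepsilon>0$ and all large $n$,*

$$n^\kappa/\log^Cn\ \le\ N_n\ \le\ n^{\kappa+\varepsilon}.$$

Several comments are in order. First, Theorem 1 shows that the oracle property of Efromovich (2007) cannot be extended to all bounded losses. Example 1 gives two error densities that an oracle separates consistently with $n^{2/3}\log^7n$ errors, although no test based on the regression data beats guessing asymptotically, in the worst case over $m$. Their squared $L_2$ distance is $o(n^{-4/3})$, so MISE does not notice the difference.

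Second, $\kappa=1$ exactly when $\beta\ge1$ and $\alpha\ge2+1/\beta$. One derivative of the regression function is therefore necessary for exponent one, however smooth the error density is. With exactly one, three derivatives of the density are needed.

Third, each term of (4) is the strict minimum somewhere. For $\beta=1/2$, the values $\alpha=3,4,6$ give $\kappa=3/4,\ 7/8,\ 15/16$. For $\beta=1/4$ and $\alpha=6$, the third term gives $\kappa=3/4$. For $\alpha\ge6$ the last term is $3(1+s)/4$, and $\kappa$ no longer depends on $\alpha$.

Finally, the procedure uses $\alpha$ and $\beta$. We do not address adaptation or the exact subpolynomial factors.

### 2.5 Examples

Let $B(u)$ be the density proportional to $\exp\{-1/(1-u^2)\}$ on $(-1,1)$. Put $v_B=\int u^2B$ and $f_*(u)=u^2B(u)/v_B$.

*Example 1 (a faint comb).* Let $B_0,B_1$ be even $C^\infty$ densities with disjoint compact supports in $(-A,A)$, and let $B_0$ have variance one. Let $\gamma$ be the normal density with mean zero and standard deviation $1/\log n$. With $t=\delta^{-1}\log^3n$ and $\rho=t^{-\alpha}$, set

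$$\tilde f_\pm(u)=(1-\rho)(B_0*\gamma)(u)+\rho\,(B_1*\gamma)(u)(1\pm\cos tu).$$

Multiply by an even smooth cutoff that is supported in $(-A,A)$ and equals one near both supports, and normalize. The resulting densities $f_\pm$ differ negligibly from $\tilde f_\pm$.

*Example 2 (one valley).* For $\beta<1$, compare $f_\tau$ with $f_{2\tau}$, where

$$f_\tau=(1-\tau)f_*+\tau B,\qquad \tau^2=\delta/(n\log^2n).$$

*Example 3 (a valley filled by the regression function).* Let $a=n^{-2\beta/(4\beta+1)}/\log n$, and fix an integer $q\ge2$ with $na^{q+1}\to0$. Gaussian quadrature provides a finitely supported variable $\zeta$ whose first $q$ moments are standard normal. Compare $f_*$ with $f_{**}(u)=Ef_*(u-a\zeta)$.

*Example 4 (many valleys).* Let $3<\alpha\le6$ and $1/(\alpha+1)<s<1/3$, so that $\delta<w\to0$. Fix $\varepsilon>0$ and put $a=\delta n^{-\varepsilon}$. Choose $M\asymp1/w$ disjoint intervals $(u_l-w,u_l+w)$ in $\{1<|u|<A\}$, placed symmetrically about zero. For $\theta\in\{0,1\}^M$ set

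$$f_\theta(u)=c_nB(u)+w^{\alpha-2}\sum_{l=1}^MB\Big(\frac{u-u_l}{w}\Big)\Big[(u-u_l)^2+\theta_la^2\Big(1-\frac{(u-u_l)^2}{v_Bw^2}\Big)\Big].$$

The normalizing constant $c_n\to1$ does not depend on $\theta$, and the bracket is of order $(u-u_l)^2+\theta_la^2$. The task will be to name a valley whose floor has been raised.

All these densities have mean zero and satisfy Assumption B.

## 3 Several technical results

Write $H^2(f,q)=\int(\sqrt f-\sqrt q)^2$. We use the standard bounds

$$H^2(f,q)\le\int\min\{|q-f|,(q-f)^2/f\} \tag{5}$$

and, for densities,

$$1-e^{-NH^2(f,q)/2}\le \mathrm{TV}(f^{\otimes N},q^{\otimes N})\le\sqrt N\,H(f,q). \tag{6}$$

A nonnegative function on $\mathbb R$ with a Lipschitz derivative satisfies $|f'|\lesssim\sqrt f$ (Glaeser, 1963). In particular, $\sqrt f$ is Lipschitz.

Assumption B is in force in this section. Put $T=n^{-\kappa}\ge\max(n^{-1},\delta^\alpha)$ and $U=[-A-1,A+1]$. For $2\le j\le k$ define functions on $U$ by

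$$w_j=|f^{(j)}|^{1/(\alpha-j)},\qquad Z_j=\delta^j|f^{(j)}|,\qquad F_j=T^{j/(j+1)}w_j^{\alpha/(j+1)},$$

and let

$$Z=\sum_{j=2}^kZ_j,\qquad F=T+\sqrt{Tf}+\sum_{j=2}^kF_j .$$

When $3<\alpha\le6$ and $\beta<1$, we also put

$$b=\max(\delta,w),\qquad T_0=\delta^3b^{\alpha-3},\qquad S=\delta^2b^{\alpha-2}.$$

Then $T_0=\max\{\delta^\alpha,1/(nw)\}$, and

$$(nb)^{-1}\le T_0\le\min(T,b^\alpha),\qquad \max\{\delta^\alpha,(n\delta)^{-1}\}\le S. \tag{7}$$

The first lemma says that a pointwise error of size $F$ is affordable.

**Lemma 1** (a) *If $q\ge0$ vanishes outside $U$ and $|q-f|\preceq F$ on $U$, then $\int q\to1$ and $H^2(f,q/\!\int q)\preceq T$.*

(b) *For $1\le j\le k$, we have $\min\{\delta^j,T^{j/(j+1)}\}|f^{(j)}|\lesssim F$.*

(c) *Let $3<\alpha\le6$ and $\beta<1$. Then $Z_j\le F$ where $w_j\le b$, and $\sqrt{SZ_j}\le F$ where $w_j>b$. Consequently $\min\{Z,\sqrt{SZ}\}\lesssim F$.*

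**Lemma 2** *Let $\beta<1$, and condition on the first two blocks, with (3) holding. There are estimators $\hat\mu_1=0,\hat\mu_2,\dots,\hat\mu_5$, based on five further blocks, such that with probability tending to one*

$$|\hat\mu_j-\mu_j|\preceq\min\{\delta^j,T^{j/(j+1)}\},\qquad1\le j\le5 .$$

**Lemma 3** *In each of Examples 1–3, the two error densities can be paired with priors on $m\in\mathcal H(\beta,Q)$ so that the total variation between the two laws of the data tends to zero.*

**Lemma 4** *In Example 4 there are a prior on $m\in\mathcal H(\beta,Q)$ and a constant $C$ with the following property. Fix $l$ and all coordinates of $\theta$ except $\theta_l$. The laws $P_1,P_0$ of the data for $\theta_l=1,0$ satisfy, for every event $G$ and all large $n$,*

$$P_1(G)\le CP_0(G)+n^{-2}.$$

**Remark 1** Lemma 1 rests on the classical sublevel-set estimate; see Carbery et al. (1999). Lemma 2 follows the Haar approach to integral functionals of Kerkyacharian and Picard (1996).

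**Remark 2** The scale and the moment matching in Example 3 come from variance estimation (Shen et al., 2020). Bumps whose squares sum to one are used for the same purpose by Aronow and Lopatto (2026). In Example 4 we bound a deficiency by comparing Bayes risks, as in Brown and Zhang (1998) and, with a non-uniform prior, Ray and Schmidt-Hieber (2016).

## 4 Proof of Theorems 1 and 2

We take the lemmas for granted until Sect. 5.

*Upper bound on $N_n$ in Theorem 2.* Suppose that densities $f_0,f_1$, paired with priors on $m$, give laws of the data within total variation $1/4$. Then $\mathrm{TV}(f_0^{\otimes N},f_1^{\otimes N})\le3/4$ whenever $D_n(N)\le1/4$. By (6),

$$N_n\le3/H^2(f_0,f_1). \tag{8}$$

Taking $m=0$, $f_0=B$ and $f_1=B+cn^{-1/2}(f_*-B)$ with a small $c$ gives $N_n\lesssim n$.

In Example 1, integration over the support of $B_1$ gives $H^2\gtrsim\rho$. In Example 2, integration over $|u|\le\sqrt\tau$ gives $H^2\gtrsim\tau^{3/2}$. In Example 3, on $|u|\le ca$ we have $f_*\lesssim c^2a^2$ and $f_{**}\gtrsim a^2$, so a small $c$ gives $H^2\gtrsim a^3$. Lemma 3 and (8) yield, respectively,

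$$N_n\lesssim n^{\alpha s}\log^{3\alpha}n,\qquad N_n\preceq n^{3(1+s)/4}\ \ (\beta<1),\qquad N_n\preceq n^{6s/(1+2s)}. \tag{9}$$

The last term of (4) is at least one if $s\ge1/3$. For $3<\alpha\le6$ it is at least $\alpha s$ if $s\le1/(\alpha+1)$. So only the range of Example 4 remains.

There, let the $\theta_l$ be iid Bernoulli with mean $\pi=1/\log n$, and consider the windows $W_l=\{|u-u_l|\le a/\log n\}$. Given a sample, find its first point that lies in a window, and let $\hat l$ be the index of that window. Declare success if $\hat l$ exists and $\theta_{\hat l}=1$.

With probability tending to one, $\sum\theta_l\ge\pi M/2$. Since $Mw^{\alpha-2}a^3\asymp n^{-3\varepsilon}/(nw)$, we then have

$$\sum_{\theta_l=1}\int_{W_l}f_\theta\gtrsim\frac{n^{-3\varepsilon}}{nw\log^2n},\qquad \sum_{\theta_l=0}\int_{W_l}f_\theta\lesssim\frac{n^{-3\varepsilon}}{nw\log^3n}.$$

Hence $N=\lceil n^{1+4\varepsilon}w\rceil$ true errors give success with probability tending to one.

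For any sample simulated from the data, Lemma 4 bounds the success probability by

$$\frac{C\pi}{1-\pi}\sum_l\Pr(\hat l=l,\ \theta_l=0)+Mn^{-2}\to0.$$

Therefore $D_n(N)\to1$. Since $nw=n^{1-(1-3s)/(\alpha-2)}$ and $\varepsilon$ is arbitrary, the upper bound follows.

*Lower bound on $N_n$ in Theorem 2.* We condition on preliminary events whose probabilities tend to one uniformly. By (6) and Lemma 1(a), it suffices to generate $n/\log n$ iid observations with density proportional to some $q$ satisfying $|q-f|\preceq F$.

By the inclusions between Hölder classes, we may replace $\alpha$ by $\min(\alpha,6)$, and by $\min(\alpha,3)$ if $\beta\ge1$. This does not change $\kappa$. Taylor's formula gives

$$\Big|g^{(j)}-\sum_{i=0}^{k-j}\frac{(-1)^i\mu_i}{i!}f^{(i+j)}\Big|\preceq\delta^{\alpha-j},\qquad0\le j\le k. \tag{10}$$

If $\alpha\le3$, then $\delta^2\le T^{2/3}$, and (3), (10) and Lemma 1(b) give $|g-f|\preceq F$. This settles that case. From now on, $3<\alpha\le6$ and $\beta<1$.

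*Step 1: inverting the blur.* Define $\nu_0=1,\ \nu_1=0,\ \nu_2,\dots,\nu_k$ by

$$\Big(\sum_{j=0}^k\nu_jz^j\Big)\Big(1+\sum_{i=1}^k\hat\mu_i\frac{(-z)^i}{i!}\Big)=1\pmod{z^{k+1}}.$$

Then $|\nu_j|\preceq\delta^j$. Put $\Gamma=\sum_{j=2}^k\nu_jg^{(j)}$. By (10), up to an error $\preceq\delta^\alpha$,

$$g+\Gamma-f=\sum_{j=1}^kc_jf^{(j)},\qquad c_j=\sum_{i=1}^j\nu_{j-i}\frac{(-1)^i(\mu_i-\hat\mu_i)}{i!}.$$

We have $\delta\le T^{1/6}$, and $\frac j{j+1}-\frac i{i+1}\le\frac{j-i}6$ for $1\le i\le j$. Lemma 2 therefore gives $|c_j|\preceq\min\{\delta^j,T^{j/(j+1)}\}$. By Lemma 1(b) and (10),

$$|g+\Gamma-f|\preceq F,\qquad|\Gamma|\preceq Z+\delta^\alpha. \tag{11}$$

*Step 2: kernel estimates.* Let $K$ be a smooth kernel supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,k$. Let $K_+\ge0$ be smooth, supported in $[-2,2]$, and equal to one on $[-1,1]$. For a bandwidth $r\in\{\delta,b\}$, let $\hat g_r$ and $\hat G_r$ be the corresponding kernel estimates from the eighth block, and put $G_r=E\hat G_r$.

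Apply Bernstein's inequality on a polynomially fine grid. With probability tending to one, uniformly on $U$ and for $0\le j\le k$,

$$r^j|\hat g_r^{(j)}-g^{(j)}|\preceq r^\alpha+\frac1{nr}+\sqrt{\frac{G_r}{nr}}. \tag{12}$$

On the same event, $\hat G_r+1/(nr)$ and $G_r+1/(nr)$ agree up to logarithmic factors.

By nonnegativity, $g(u+v)\le g(u+v)+g(u-v)$, and the Taylor expansion of the right side has no linear term. The same holds for $f$. Together with (10), this gives

$$G_r\preceq\min(f,g)+\sum_{j=2}^kr^j|f^{(j)}|+r^\alpha. \tag{13}$$

First take $r=\delta$. For a large constant $C$, the estimate $\bar g=\hat g_\delta+(S+\sqrt{S\hat G_\delta})\log^Cn$ satisfies

$$0<\bar g-g\preceq S+\sqrt{Sg}+\sqrt{SZ}. \tag{14}$$

Next take $r=b$. By (7), (12) and (13), for a large $C$,

$$b^j|\hat g_b^{(j)}-g^{(j)}|\le(b^\alpha+V)\log^Cn,\qquad V=\sqrt{T_0f}+\sum_{i:\,w_i>b}\sqrt{T_0b^i|f^{(i)}|}.$$

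For $i\le5$ we have $(\delta/b)^4T_0b^i\le S\delta^i$. Hence $(\delta/b)^2V\lesssim F$ by Lemma 1(c).

Let $\tilde g_j$ be $\hat g_b^{(j)}$ soft-thresholded at $b^{\alpha-j}\log^Cn$. If $|\hat x-x|\le\lambda+v$, then soft thresholding at $\lambda$ has error at most $\min(|x|,2\lambda)+v$. Thus, for $j\ge2$,

$$\delta^j|\tilde g_j-g^{(j)}|\preceq\min(Z+\delta^\alpha,S)+(\delta/b)^2V\lesssim F.$$

Put $\hat\Gamma=\sum_{j=2}^k\nu_j\tilde g_j$ on $U$, and $\hat\Gamma=0$ elsewhere. By (11),

$$|g+\hat\Gamma-f|\preceq F,\qquad|\hat\Gamma|\preceq Z+F. \tag{15}$$

*Step 3: sampling.* Let $\hat\Gamma_\pm$ be the positive and negative parts of $\hat\Gamma$, and let $c=\int\hat\Gamma_+=o(1)$. One trial proceeds as follows. With probability $c/(1+c)$, output a draw from $\hat\Gamma_+/c$. Otherwise take a fresh residual $R$, and output it with probability $(1-\hat\Gamma_-(R)/\bar g(R))_+$. The output has subdensity $q/(1+c)$, where

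$$q=g\,(1-\hat\Gamma_-/\bar g)_++\hat\Gamma_+ .$$

Since $\bar g>g$,

$$0\le q-(g+\hat\Gamma)_+\le\min(g,\hat\Gamma_-)\frac{\bar g-g}{\bar g}\preceq F+\min(g,Z)\frac{\bar g-g}{\bar g}.$$

The last term is at most $Z$, and by (14) it is also $\preceq S+\sqrt{SZ}$. It is therefore $\preceq\min\{Z,\sqrt{SZ}\}\lesssim F$. Combining this with (15) gives $|q-f|\preceq F$.

Each trial succeeds with probability tending to one. The ninth block thus supplies $n/\log n$ outputs, except with probability $o(1)$. This proves Theorem 2. □

*Proof of Theorem 1.* For the upper bound, use Example 1 with $\alpha=2$, $\beta=1$ and $[-A,A]\subset(a_1,a_2)$. The standard deviations of $f_\pm$ tend to one and differ negligibly. Take them as constant scale functions, and standardize the errors. Assumption A holds, because the prior in Lemma 3 uses smooth regression functions. The laws of the data are unchanged, and still $H^2\gtrsim\rho$. Now (8) gives $N_n\lesssim n^{2/3}\log^6n$.

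For the lower bound, use half of the data to compute regressograms of $Y$ and $Y^2$ with bin length of order $n^{-1/3}$. Both regression functions are Lipschitz, so both mean squared errors are $O(n^{-2/3})$. Form $\hat m$ and $\hat\sigma^2$, clipped to their known ranges. Then

$$V=(\hat m-m)/\sigma,\qquad W=\hat\sigma/\sigma-1,\qquad\eta=|V|+|W|$$

satisfy $E\int\eta^2p\lesssim n^{-2/3}$.

Fix $x$ with $\eta\le1/2$, and write $\psi=\psi(\cdot|x)$. A fresh standardized residual has conditional density

$$(1+W)\psi(u+V+Wu)=\psi+W\psi+(V+Wu)\psi'+R,\qquad\|R\|_1\lesssim\eta^2,$$

because $\psi'$ has bounded variation on $\mathbb R$.

Let $d(u)$ be the distance to $\{a_1,a_2\}$. Nonnegativity gives $|\psi'|\le\psi/r+Qr/2$ for $0<r\le d$. Since $\psi\lesssim d$, we may take $r$ to be a small multiple of $\sqrt{\psi d}$, which gives $\psi'^2\lesssim\psi/d$. By (5), the conditional squared Hellinger distance is at most a constant times

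$$\eta^2+\int_{a_1}^{a_2}\min(\eta,\eta^2/d)\,du\lesssim\eta^2\log n+1/n.$$

The final bound is trivial when $\eta>1/2$. By joint convexity of $H^2$, the marginal residual density $g$ satisfies $EH^2(f,g)\lesssim n^{-2/3}\log n$. Now apply (6). □

## 5 Proof of Lemmas 1–4

*Proof of Lemma 1.* (a) We claim that, for $0<r\lesssim1$ and $y>0$,

$$\big|\{u\in U:\ w_j\ge r,\ f\le y\}\big|\lesssim(y/r^\alpha)^{1/j}. \tag{16}$$

Put $c=r^{\alpha-j}$. Split $U$ into $O(1/r)$ intervals, on each of which $f^{(j)}$ is within $c/4$ of its Taylor polynomial $P$. The sets $\{|P|\ge3c/4\}$ form $O(1/r)$ intervals in total. They cover $\{w_j\ge r\}$, and $|f^{(j)}|\ge c/2$ on them.

Suppose that $\{f\le y\}$ has measure $\ell>0$ in one of these intervals. Choose $j+1$ of its points with spacings at least $\ell/(2j)$. The divided difference of $f$ at these points has absolute value at least $c/(2\,j!)$ and at most $Cy/\ell^j$. Thus $\ell\lesssim(y/c)^{1/j}$, and summation proves (16).

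On $\{r\le w_j<2r\}$ we have $F_j\asymp y:=T^{j/(j+1)}r^{\alpha/(j+1)}$. Since $j\ge2$, (16) gives

$$\int_{r\le w_j<2r}\min(F_j,F_j^2/f)\lesssim y\sum_{i\ge0}2^{-i}(2^iy/r^\alpha)^{1/j}\lesssim T.$$

Where $w_j^\alpha\le T$ we have $F_j\le T$, so only $O(\log n)$ dyadic values of $r$ are needed. The terms $T$ and $\sqrt{Tf}$ contribute $O(T)$. By (5), $H^2(f,q)\preceq T$. Hence $\int q\to1$, and normalizing $q$ at most doubles $H$.

(b) The case $j=1$ is Glaeser's inequality. Let $j\ge2$. If $\alpha\ge j+1$, then $\alpha-j\ge\alpha/(j+1)$, so $T^{j/(j+1)}|f^{(j)}|\lesssim F_j$. In general,

$$Z_j\le T\ \text{ if }w_j\le\delta,\qquad Z_j\le F_j\ \text{ if }\delta^{j+1}w_j^{\alpha-j-1}\le T. \tag{17}$$

If $\alpha<j+1$, one of these two conditions always holds, because $\delta^\alpha\le T$.

(c) If $\delta<w_j\le b$, then $\delta^{j+1}w_j^{\alpha-j-1}\le\delta^3w_j^{\alpha-3}\le T_0$. So (17) gives the first assertion. If $w_j>b$, compare

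$$\sqrt{SZ_j}=b^\alpha\Big(\frac\delta b\Big)^{1+j/2}\Big(\frac{w_j}b\Big)^{(\alpha-j)/2}\quad\text{and}\quad F_j\ge b^\alpha\Big(\frac\delta b\Big)^{3j/(j+1)}\Big(\frac{w_j}b\Big)^{\alpha/(j+1)}.$$

For integers $j\ge2$ we have $1+j/2\ge3j/(j+1)$. Also $(\alpha-j)/2\le\alpha/(j+1)$, because $\alpha\le6\le j(j+1)/(j-1)$. This proves the second assertion. The last follows from subadditivity of $z\mapsto\min(z,\sqrt{Sz})$. □

*Proof of Lemma 2.* The case $j=1$ is (3), so let $j\ge2$. Expand $\Delta=\sum_{l\ge0}\Delta_l$ into Haar levels, and put $M_l=2^{\max(l,l_0)}$. Since $\hat m$ is constant on bins of length $2^{-l_0}$, we have $\|\Delta_l\|_\infty\preceq M_l^{-\beta}$.

The empirical Haar projection $\hat\Delta_l$ of one block of residuals is unbiased for $\Delta_l$. The residuals are bounded, so

$$\sup_xE\hat\Delta_l^2(x)\preceq M_l/n,\qquad E\Big[\int(\hat\Delta_l-\Delta_l)G\Big]^2\lesssim\|G\|_2^2/n \tag{18}$$

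for every fixed $G\in L_2$.

The moment $\mu_j$ is the sum of $I=\int\Delta_{l_1}\cdots\Delta_{l_j}$ over all tuples of levels. Tuples with a level above $\log^2n$ contribute a negligible total. There are $O(\log^{2j}n)$ others. Order such a tuple increasingly, and put $\Pi=M_{l_1}\cdots M_{l_{j-1}}$. Then

$$|I|\preceq\Pi^{-\beta j/(j-1)}.$$

Let $\hat I=\int\hat\Delta_{l_1}\cdots\hat\Delta_{l_j}$, with the factors computed from different blocks. We have

$$\hat I-I=\sum_{i=1}^j\int(\hat\Delta_{l_i}-\Delta_{l_i})\prod_{r<i}\hat\Delta_{l_r}\prod_{r>i}\Delta_{l_r}.$$

By (18) and $\delta^2\lesssim M_l/n$, it follows that $E(\hat I-I)^2\preceq\Pi/n^j$.

Estimate $I$ by $\hat I$ if $\Pi\le n^{j(j-1)/(j-1+2\beta j)}$, and by zero otherwise. Summation and Chebyshev's inequality give, with probability tending to one,

$$|\hat\mu_j-\mu_j|\preceq n^{-\beta j^2/(j-1+2\beta j)}.$$

The right side is at most $\delta^j$. It is also at most $T^{j/(j+1)}$, because $T\ge n^{-6\beta/(1+4\beta)}$ and

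$$j(j+1)(1+4\beta)-6(j-1+2\beta j)=(j-2)(j-3+4\beta j)\ge0.\qquad\square$$

In the remaining proofs, $\phi_j(x)=\phi(x/h-j)$ is a smooth nonnegative partition of unity, with $\phi$ supported in $(-1,1)$. At most two of these functions are nonzero at any point.

*Proof of Lemma 3 for Example 1.* Under both hypotheses let $m=\sum\zeta_j\phi_j$, with iid $\zeta_j\sim N(0,\delta^2/\log^2n)$. Then $m\in\mathcal H(\beta,Q)$ except with negligible probability, so conditioning on this event is harmless. We may also replace $f_\pm$ by $\tilde f_\pm$, and bound the $L_1$ distance between the resulting measures.

Condition on the design, on the labels that indicate the mixture component, and on the summands drawn from $B_0$ or $B_1$. Their joint law is the same under both hypotheses. Each error then has a normal density, multiplied by $1\pm\cos tu$ if it is a *comb point*, that is, a point from the second component. All these measures have mass one up to a negligible error.

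Mark a cell $[jh,(j+1)h]$ if it contains a comb point. The expected number of comb points in a cell is $nh\rho\lesssim\log^{-6}n$, because $\alpha\ge2$. By a union bound, with probability tending to one, every $\lceil\log n\rceil$ consecutive cells contain fewer than $\log n$ comb points, and every cell contains at most $2nh$ observations. In particular, each maximal run of marked cells has fewer than $\log n$ cells and fewer than $\log n$ comb points.

We change the sign from $+$ to $-$ one run at a time. Let $J$ be the set of indices of the grid points in a run. The function $\Phi=\sum_{j\in J}\phi_j$ equals one on this run and vanishes on all other marked cells. Let $z$ be the average of $\zeta_j$ over $J$. Condition also on the differences $\zeta_j-z$, $j\in J$, and on the other coefficients. These are independent of $z$, and now $m=m_0+z\Phi$ with $m_0$ fixed.

Without the cosine factors, $z$ and the responses are jointly normal. The conditional variance of $z$ given the responses is

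$$v=\Big[\Big(|J|\delta^{-2}+\sum_i\Phi^2(X_i)\Big)\log^2n\Big]^{-1}\gtrsim\frac{\delta^2}{\log^3n}.$$

The difference between the two products of $1\pm\cos t(Y_i-m_0(X_i)-z)$ over the comb points of the run is a combination of $e^{\mathrm i\ell tz}$ with $\ell$ odd. The absolute values of its coefficients sum to at most $2^{1+\log n}$.

Integrating $e^{\mathrm i\ell tz}$ against the conditional normal law gives a factor of modulus at most $e^{-t^2v/2}\le e^{-c\log^3n}$. So changing one run has a negligible effect in $L_1$. There are at most $n$ runs. □

*Proof of Lemma 3 for Example 2.* Let $\chi(x)=(\mathrm{dist}(x,h\mathbb Z)/h)^\beta$. Under both hypotheses take $m=\pm\delta\chi$, with independent fair signs on the cells. Condition on the cell of each observation. With probability tending to one, every cell count $r$ is $O(\delta^{-2})$.

Consider one cell, and integrate over $x$ with respect to the uniform law on it. We may restrict all responses to $|y|\le1-\log^{-2}n$, since the discarded mass is negligible. Put

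$$u=y-\delta\chi(x),\qquad c=2\delta\chi(x),\qquad p=f_\tau(u),\qquad p_-=f_\tau(u+c),\qquad v=f_{2\tau}(u)-f_\tau(u).$$

Let $\|\cdot\|$ be the $L_2$ norm with weight $(pp_-)^{-1/2}$. An arithmetic mean dominates a geometric mean, so $(p^{\otimes r}+p_-^{\otimes r})/2\ge(\sqrt{pp_-})^{\otimes r}$. By (5) and symmetry, the squared Hellinger distance in the cell is, up to a negligible term, at most

$$\|(p+v)^{\otimes r}-p^{\otimes r}\|^2. \tag{19}$$

On the restricted range $B(u)\asymp B(u+c)$, and $f_\tau(u)\asymp(u^2+\tau)B(u)$. Since $\sqrt{f_\tau}$ is Lipschitz, the ratio $z=\sqrt{p/p_-}$ satisfies

$$z\lesssim1+\frac c{|u+c|+\sqrt\tau},\qquad B(u)|z-1|\lesssim\frac c{|u+c|+\sqrt\tau}.$$

The identity $pz=2p-\sqrt{pp_-}+z(\sqrt p-\sqrt{p_-})^2$ now gives

$$\|p\|^2=\int pz\le1+C\delta^2.$$

Next, $\int v$ is negligible and $|v|\lesssim\tau B$. Hence

$$|\langle p,v\rangle|=\Big|\int vz\Big|\lesssim\tau\delta\log n=\sqrt{\delta^3/n}.$$

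Finally, $1/\chi$ has bounded mean because $\beta<1$. Therefore

$$\|v\|^2\lesssim\tau^2E_x\int\frac{du}{(|u|+\sqrt\tau)(|u+c|+\sqrt\tau)}\lesssim\frac{\tau^2\log n}\delta=\frac1{n\log n}.$$

It follows that $\|p+\lambda v\|^2\le1+C\delta^2$ for $0\le\lambda\le1$. Differentiating $(p+\lambda v)^{\otimes r}$ in $\lambda$ bounds (19) by a constant times

$$r\|v\|^2+r^2\big(\langle p,v\rangle^2+\|v\|^4\big)\lesssim\frac r{n\log n}.$$

The cells are conditionally independent, so the total squared Hellinger distance is $O(1/\log n)$. □

*Proof of Lemma 3 for Example 3.* In this proof, build the partition of unity with mesh $h'\asymp n^{-2/(4\beta+1)}$. Put $\tilde\phi_j=\phi_j/(\sum_i\phi_i^2)^{1/2}$. Pair $f_{**}$ with $m=0$. Pair $f_*$ with $m=a\sum\zeta_j\tilde\phi_j$, where the $\zeta_j$ are iid copies of $\zeta$.

First suppose that each observation had its own independent copy of $m$. Since $\sum\tilde\phi_j^2=1$, the variables $m(x)$ and $a\zeta$ have the same first $q$ moments. By Taylor's formula, the data would be within $O(na^{q+1})=o(1)$ in total variation of the data under $(f_{**},0)$.

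It remains to justify passing to independent copies. We do so first for the even $j$ and then for the odd $j$. In each step, adding the contribution of the other parity is the same randomization under both laws. So it suffices to treat one parity alone, and then the bumps have disjoint supports.

Let $p_\zeta$ be the density of one pair $(X,Y)$ given the coefficients, and let $\bar p=Ep_\zeta$. At each $x$ only one finitely supported coefficient matters, so $p_\zeta\lesssim\bar p$. Consequently

$$(p_\zeta-\bar p)^2/\bar p\lesssim(\sqrt{p_\zeta}-\sqrt{\bar p})^2\lesssim a^2.$$

For an independent copy $\zeta'$ we get $\int p_\zeta p_{\zeta'}/\bar p=1+\sum_jR_j$. Here the $O(1/h')$ variables $R_j$ are independent, have mean zero, and are $O(h'a^2)$. By Hoeffding's lemma,

$$1+\chi^2\big(Ep_\zeta^{\otimes n},\bar p^{\otimes n}\big)\le E\exp\Big(n\sum_jR_j\Big)\le\exp(Cn^2h'a^4)\to1.\qquad\square$$

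*Proof of Lemma 4.* Let $m=\sum\zeta_j\phi_j$, with $\zeta_j$ iid uniform on $[-a,a]$. Denote the two error densities by $f_1,f_0$, the data by $\mathbf y$, and the likelihoods by $L_1(\mathbf y,\zeta),L_0(\mathbf y,\zeta)$. Define

$$J=\{j:\ \phi_j(X_i)>0\text{ for some }i\text{ with }|Y_i-u_l|\le5a\}.$$

Obtain $\zeta'$ from $\zeta$ by redrawing the coordinates in $J$, and let $E'$ average over the new draws. Put

$$\Lambda=\log L_1(\mathbf y,\zeta)-E'\log L_0(\mathbf y,\zeta').$$

For fixed $\mathbf y$, the vector $\zeta'$ has the prior law. Jensen's inequality gives

$$E_\zeta L_0(\mathbf y,\zeta)\ge E_\zeta\exp\{E'\log L_0(\mathbf y,\zeta')\}\ge e^{-C}E_\zeta\big[L_1(\mathbf y,\zeta)\,1\{\Lambda\le C\}\big].$$

It therefore suffices to show that $\Lambda\le C$ with probability at least $1-n^{-2}$ when the errors have density $f_1$. Write

$$\Lambda=\sum_i\big[\log f_1(\xi_i)-E'\log f_0(\xi_i+V_i)\big],\qquad V_i=\sum_{j\in J}(\zeta_j-\zeta_j')\phi_j(X_i), \tag{20}$$

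and note that $|V_i|\le2a$.

*Classification of the errors.* The density consists of the central bump and $M$ small bumps. Except with negligible probability, no error lies within relative distance $\log^{-2}n$ of an end of its bump. Call any other point *near* if it is within $4a$ of a valley center, and *ordinary* otherwise.

For an ordinary $u$ in the small bump centered at $u_r$, put $d(u)=\min\{|u-u_r|,\ w\log^{-4}n\}$. In the central bump put $d(u)=\log^{-4}n$. For large $n$ we have $d\ge4a$. Direct differentiation gives

$$\sup_{|v|\le2a}|(\log f_0)^{(i)}(u+v)|\lesssim d(u)^{-i}\quad(i=1,2),\qquad\int_{\rm ord}\frac{f_1}{d^2}\lesssim\log^8n. \tag{21}$$

*Five bounded sums.* We use a consequence of Bennett's inequality. Suppose that independent variables are bounded by a constant and their second moments sum to $O(n^{-c})$ for some $c>0$. Then their sum is within a constant of its mean, except with probability $n^{-4}$.

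Here $nha^2\asymp n^{-2\varepsilon}$ and $nw^{\alpha-2}a^3=n^{-3\varepsilon}$. Consider the following sums.

1. The number of $i$ with $|\xi_i-u_l|\le6a$. Its mean is $O(n^{-3\varepsilon})$.
2. The number of near errors with $\phi_j(X_i)>0$. Its mean is $O(nhMw^{\alpha-2}a^3)=O(n^{-2\varepsilon})$.
3. The sum of $a^2/d^2(\xi_i)$ over ordinary errors with $\phi_j(X_i)>0$. Its mean is $\preceq n^{-2\varepsilon}$ by (21).
4. The sum of $a\phi_j(X_i)(\log f_0)'(\xi_i)$ over ordinary errors. Its mean is zero because each bump is symmetric about its center. Its second moments sum to $\preceq n^{-2\varepsilon}$.
5. The sum of $(f_1/f_0-1)(\xi_i)$ over ordinary errors. The summands vanish outside the $l$th bump and are $O(a^2/(\xi_i-u_l)^2)$ inside it. Their second moments sum to $O(n^{-3\varepsilon})$. The mean is also $O(n^{-3\varepsilon})$, because $\int(f_1-f_0)=0$.

With probability at least $1-n^{-2}$, every error is near or ordinary, and all these sums are bounded by a constant, simultaneously in $j$. We work on this event. The first sum gives $|J|\le C$.

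*Ordinary errors.* By (21), an ordinary summand of (20) is at most

$$\Big(\frac{f_1}{f_0}-1\Big)(\xi_i)-(\log f_0)'(\xi_i)\sum_{j\in J}\zeta_j\phi_j(X_i)+\frac{Ca^2}{d^2(\xi_i)}\sum_{j\in J}1\{\phi_j(X_i)>0\}.$$

Sums 3–5 bound the total by a constant.

*Near errors.* Let $\xi_i=u_r+x$ with $|x|\le4a$, and put $\lambda=a\max_{j\in J}\phi_j(X_i)$, with $\lambda=0$ if $J$ is empty. If $r=l$, then $|Y_i-u_l|\le5a$, so $\lambda\ge a/2$. Hence $\lambda=0$ forces $r\ne l$, and the summand is then zero.

If $\lambda>0$, then $|V_i|\le4\lambda$ and $V_i$ has a density bounded by $1/(2\lambda)$. Therefore

$$E'\log|x+V_i|\ge\log(|x|+\lambda)-C. \tag{22}$$

Within $6a$ of $u_r$ we have $f_\theta(u_r+x)\asymp w^{\alpha-2}(x^2+\theta_ra^2)$. If $r\ne l$ and $\theta_r=1$, this alone bounds the summand by a constant. If $r\ne l$ and $\theta_r=0$, the same bound follows from (22). If $r=l$, it follows from (22) and $\lambda\ge a/2$.

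By sum 2, only boundedly many near errors have $\lambda>0$. Thus $\Lambda\le C$. □
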